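\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\fa{\mathfrak a}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Optimal-Order Interface Regularity in Stochastic Differential Games for Two-Phase Convection--Diffusion SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the regularity of the state and adjoint of a convection--diffusion SPDE in which a spatially uniform control acts on the diffusivities of two phases meeting at $x=0$. The density is $1$ and the diffusivities lie in $[1,K]$. For each $K>1$ we construct a two-player heat regulation game, with bounded random cost coefficients, whose unique Nash equilibrium switches with the sign of the Brownian motion. We compute the second player's adjoint in closed form. Almost surely, its gradient is not in $L^{2/(1-\alpha_K)}$, where $\alpha_K\in(0,1)$ solves an explicit equation and $\alpha_K\sim\frac4\pi K^{-1/4}$ as $K\to\infty$. Conversely, when the initial datum, terminal datum and noise coefficient are $H^1$ in space, the state and adjoint gain $cK^{-1/4}$ derivatives over the energy space under every control, and this order is optimal. For the equation without noise or lower-order terms, the best gradient integrability exponent $r^*(K)$ satisfies $r^*(K)-2\asymp\alpha_K/(1-\alpha_K)$ for all $K>1$, with absolute constants.
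\end{abstract}

\section{Introduction}

Heat flow in a composite material is described by a diffusion equation whose coefficients jump between the phases. An external load or field changes the properties of a whole phase at once, so it is naturally modeled by a control that depends on time but not on position. Building on \cite{ATZ}, Agram and Zougar \cite{AZ} study a nonzero-sum game of this type, with state equation
\begin{equation}\label{spde}
\left\{
\begin{aligned}
dY&=\big[\mathcal A_{(u_1,u_2)}Y+\kappa(t,x,Y,u_1,u_2)\big]dt+\sigma(t,x,Y,u_1,u_2)\,dB(t),\\
Y(0,x)&=\xi(x),\qquad (t,x)\in[0,T]\times\R .
\end{aligned}\right.
\end{equation}
Here $B$ is a real Brownian motion and $u_1(t),u_2(t)$ are the players' controls. We take the density equal to $1$, as in their two-phase application, so that
\[
\mathcal A_{(u_1,u_2)}\varphi=\tfrac12\big(a(x,u_1)\varphi_x\big)_x+b(x,u_2)\varphi_x ,
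\]
\begin{equation}\label{twophase}
a(x,u_1)=a^\pm(u_1),\qquad b(x,u_2)=b^\pm(u_2)\qquad\text{for }\pm x>0 .
\end{equation}
They work in the triple $H^1\subset L^2\subset H^{-1}$, derive maximum principles, and discuss transmission conditions for a backward SPDE (BSPDE) with time-independent coefficients.

This framework places the gradients of the state $Y$ and of the adjoint $p$ in $L^2$. One would like more. The derivative of the Hamiltonian in $u_1$ contains $\int\partial_{u_1}a\,Y_xp_x\,dx$, and the transmission condition involves $p_x(t,0^\pm)$. However, admissible controls are only predictable, so the diffusivities are only measurable in time.

Normalize $1\le a\le K$, and call $K$ the contrast. If $a$ is smooth in each phase, solutions of the deterministic equation have bounded gradients \cite{FKNN,DX}. If $a$ is a measurable function of $t$ alone or of $x$ alone, $L^r$ gradient estimates hold for all $1<r<\infty$; see \cite{Dong}. For general measurable $a(t,x)$, Krylov \cite{Kr} showed that they can fail for $r>3$. Recently, Dong and Li \cite{DongLi} proved that they hold for $|r-2|<cK^{-1/2}$ and can fail at $r=2/(1-K^{-1/2})$. Their counterexample comes from convex integration and oscillates on infinitely many spatial scales. It does not apply to \eqref{twophase}, which has a single fixed interface.

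Our aim is to determine how far the energy theory can be improved for \eqref{twophase}. Let $\alpha_K$ be the unique root in $(0,1)$ of
\begin{equation}\label{alpha}
\sin\frac{\pi\alpha}2=\frac{\cosh(\alpha\ell)}{\cosh\ell},\qquad \ell=\tfrac14\log K,
\qquad\text{and put}\quad r_K=\frac2{1-\alpha_K}.
\end{equation}
Then $r_K-2\sim\frac8\pi K^{-1/4}$ as $K\to\infty$, and $r_K\sim4\pi^2(K-1)^{-2}$ as $K\to1$. We prove the following.
\begin{itemize}
\item For every $K>1$ there is a game with smooth additive noise and bounded random cost coefficients whose unique Nash equilibrium has $u_1=\sgn B$. Almost surely, the second player's adjoint has $p_x\notin L^{r_K}$, and its interface flux is not in $L^{r_K/2}(0,T)$. For smooth compactly supported initial data outside an affine hyperplane, also $\E\iint|Y_x|^{r_K}=\infty$ (Theorem~\ref{thm:nash}).
\item Under Hypotheses~\ref{h1} and~\ref{h2}, which include $H^1$ regularity of the initial datum and the noise coefficient, the state lies in $L^2(\Omega\times(0,T);H^{1+s})$ with $s=c_0K^{-1/4}$, for every control. So does the adjoint if its source is in $L^2$ and its terminal datum is in $H^1$ (Corollary~\ref{cor:state}, Theorem~\ref{thm:adj}). For $K\ge70$, the game shows that both statements fail at $s=\alpha_K$.
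\item Let $r^*(K)$ be the best local integrability exponent of $y_x$ for $y_t=\frac12(ay_x)_x$, over all two-phase coefficients that are measurable in time. Then, with an absolute constant $c>0$,
\[
c\,(r_K-2)\le r^*(K)-2\le r_K-2\qquad\text{for all }K>1
\]
(Theorem~\ref{thm:main}). We do not determine the exact value of $r^*(K)$.
\end{itemize}
Thus one fixed interface and one bang-bang control already rule out every contrast-independent exponent $r>2$. At large contrast, the gain that survives has the order of the square root of the gain for general coefficients.

The example rests on one observation. When $u_1=\sgn B$, the position of $B$ acts as a second space variable, and the interface becomes a planar checkerboard. Corner singularities of such configurations are classical \cite{PS,Ke,DK}, and Lemma~\ref{lem:Phi} is a computation of that kind. For the converse, we reduce the equation to the interface and give each phase its own clock. The resulting form has condition number $O(K^{1/2})$. Exponential weights in the manner of Combes and Thomas \cite{CT}, together with Glaeser's inequality \cite{Gl}, then yield the order $K^{-1/4}$.

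Section~2 sets up the equation and proves the estimates that hold for all controls. Section~3 treats the adjoint BSPDE and the singularities created by $u_1=\sgn B$. Section~4 gives the heat regulation game and the two-sided bound on $r^*(K)$.

\section{Two-Phase Convection--Diffusion SPDE}

Let $(B(t))_{t\ge0}$ be a real Brownian motion started at $0$, with augmented natural filtration $(\mathcal F_t)$. Fix $T>0$ and $K>1$.

\subsection{Problem Formulation}

A control $u_i$ is admissible if it is predictable with values in a given interval $U_i$.

\begin{hypothesis}[Coefficients of the operator]\label{h1}
The coefficients have the form \eqref{twophase}, with Borel functions satisfying $1\le a^\pm\le K$ and $|b^\pm|\le\Lambda$.
\end{hypothesis}

\begin{hypothesis}[Assumptions on $(\kappa,\sigma,\xi)$]\label{h2}
The maps $\kappa,\sigma$ are Borel, $\kappa$ is $C^1$ in $y$, and $\sigma$ is $C^1$ in $(x,y)$. For some $\phi_0\in L^2(\R)$,
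\[
|\kappa_y|+|\sigma_y|\le\Lambda,\qquad |\kappa|+|\sigma|+|\sigma_x|\le\phi_0(x)+\Lambda|y| .
\]
Moreover, $\xi\in H^1(\R)$.
\end{hypothesis}

Compared with \cite{AZ}, we ask for square integrability in $x$ and for one derivative of $\sigma$ and $\xi$. By \cite{KR}, equation \eqref{spde} has a unique variational solution, and $\E\int_0^T\|Y\|_{H^1}^2dt$ is bounded uniformly in the controls.

\paragraph{Notation.}
A \emph{two-phase coefficient} is a function $a(t,x)=a^\pm(t)$ for $\pm x>0$, with measurable $a^\pm$ taking values in $[1,K]$. A weak solution of
\begin{equation}\label{hom}
y_t=\tfrac12(ay_x)_x
\end{equation}
in an open set is a distributional solution with $y,y_x\in L^2_{\rm loc}$. We write $r^*(K)$ for the supremum of those $r$ such that $y_x\in L^r_{\rm loc}$ for all two-phase coefficients and all weak solutions. The bracket $\langle\cdot,\cdot\rangle$ denotes the integral in $x$ of a product. For functions of time, $\hat h$ is the unitary Fourier transform and $[h]_\gamma^2=\int|\omega|^{2\gamma}|\hat h|^2d\omega$.

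\subsection{Some properties of the interface operator}

Constants in this subsection do not depend on $K$. We use the characterization of free-knot approximation due to Petrushev and to DeVore and Popov \cite{Pe,DP}; see \cite[Ch.~12, \S8]{DL}. Let $0<\gamma<\frac12$ and $\frac1n=\frac12-\gamma$. Let $e_j(h;I)$ be the distance in $L^n(I)$ from $h$ to the step functions with at most $j$ pieces and arbitrary breakpoints. Then, for $I=(0,1)$,
\begin{equation}\label{petr}
\|h\|_{L^n(I)}^2+\sum_{j\ge1}j^{2\gamma-1}e_j(h;I)^2\asymp\|h\|_{H^\gamma(I)}^2 ,
\end{equation}
with constants depending only on $\gamma$. Changes of variable like the next one are studied in \cite{BS}. What we need is the dependence on $L$.

\begin{lemma}[Change of clock]\label{lem:clock}
Let $0<\gamma<\frac12$, and let $\tau:\R\to\R$ be increasing and bi-Lipschitz, with $\tau'\le L$. Then
\[
[h\circ\tau^{-1}]_\gamma\le C_\gamma L^{1/2-\gamma}[h]_\gamma,\qquad h\in H^\gamma(\R).
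\]
\end{lemma}

\begin{proof}
Minimize both sides of \eqref{petr} over constants added to $h$, and rescale. This gives
\[
\sum_{j\ge1}j^{2\gamma-1}e_j(h;I)^2\asymp\iint_{I\times I}\frac{|h(t)-h(t')|^2}{|t-t'|^{1+2\gamma}}\,dt\,dt'
\]
uniformly in the bounded interval $I$, since both sides scale like $|I|^{1-2\gamma}$. Composition with $\tau^{-1}$ preserves the number of pieces of a step function. Hence $e_j(h\circ\tau^{-1};\tau(I))\le L^{1/n}e_j(h;I)$. Now let $I\uparrow\R$.
\end{proof}

Given a two-phase coefficient defined for all $t\in\R$, set
\[
\tau_\pm(t)=\frac12\int_0^ta^\pm(t')\,dt',\qquad h_\pm=h\circ\tau_\pm^{-1},\qquad
\mathcal E(h,\varphi)=\sum_\pm\int_\R\sqrt{i\omega}\;\widehat{h_\pm}\,\overline{\widehat{\varphi_\pm}}\,d\omega ,
\]
with the principal square root. Apply Lemma~\ref{lem:clock} to $\tau_\pm$ and to $\tau_\pm^{-1}$, and recall that $\arg\sqrt{i\omega}=\pm\pi/4$. For complex-valued functions we obtain
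\begin{align}
|\mathcal E(h,\varphi)|&\le C\sqrt K\,[h]_\gamma[\varphi]_{1/2-\gamma},\qquad\gamma\in\{\tfrac18,\tfrac14,\tfrac38\},\label{Ebound}\\
\re\mathcal E(h,h)&\ge c\,[h]_{1/4}^2,\qquad|\im\mathcal E(h,h)|\le\re\mathcal E(h,h).\label{Ecoer}
\end{align}

\begin{lemma}[Gain of regularity on the interface]\label{lem:gain}
There is an absolute constant $c_0\in(0,\frac18]$ such that the following holds with $s=c_0K^{-1/4}$. If $h\in H^{1/4}(\R)$ and $|\mathcal E(h,\varphi)|\le N\|\varphi\|_{L^2}$ for all $\varphi\in H^{1/4}(\R)$, then
\[
[h]^2_{1/4+s/2}\le CN\|h\|_{H^{1/4}} .
\]
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$, let $P_j$ be the Fourier projection on $\{2^j\le|\omega|<2^{j+1}\}$. Fix an integer $J\ge1$, and put
\[
\psi_j=\min(\max(j,0),J),\qquad W^\lambda=\sum_j2^{\lambda\psi_j}P_j,\qquad f=W^{s/2}h .
\]
Consider the entire function
\[
\phi(\lambda)=\mathcal E(W^{-\lambda}f,W^{\bar\lambda}f)=\sum_{j,k}2^{\lambda(\psi_j-\psi_k)}\mathcal E(P_kf,P_jf),
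\]
and let $E_0=\re\phi(0)\ge c[f]_{1/4}^2$. By \eqref{Ebound},
\[
|\mathcal E(P_kf,P_jf)|\le C\sqrt K\,2^{-|j-k|/8}[P_kf]_{1/4}[P_jf]_{1/4}.
\]
Since $|\psi_j-\psi_k|\le|j-k|$, Schur's test gives an absolute constant $C_1$ with
\[
|\phi''(\lambda)|\le R:=C_1\sqrt K\,E_0\qquad\text{for }|\re\lambda|\le\tfrac1{16}.
\]

For real $\nu$ we have $\phi(i\nu)=\mathcal E(W^{-i\nu}f,W^{-i\nu}f)$. By \eqref{Ecoer}, the functions $g_\pm(\nu)=\re\phi(i\nu)\pm\im\phi(i\nu)$ are nonnegative. Also $|g_\pm''|\le2R$. Thus $g_\pm(0)+\nu g_\pm'(0)+R\nu^2\ge0$ for all $\nu$, which gives Glaeser's inequality $g_\pm'(0)^2\le4Rg_\pm(0)$. Adding the two inequalities yields $|\phi'(0)|\le2\sqrt{RE_0}$.

Choose $c_0\le\frac18$ with $c_0\sqrt{C_1}\le\frac25$. Taylor's formula along the real axis gives
\[
\re\phi(s/2)\ge E_0-s\sqrt{RE_0}-\tfrac18s^2R\ge\tfrac12E_0 .
\]
On the other hand,
\[
|\phi(s/2)|=|\mathcal E(h,W^sh)|\le N\|W^sh\|_{L^2}\le CN\|h\|_{H^{1/4}} .
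\]
Hence $[W^{s/2}h]_{1/4}^2\le CN\|h\|_{H^{1/4}}$ uniformly in $J$. Let $J\to\infty$.
\end{proof}

\subsection{Forward equation: regularity for every control}

From now on, $s=c_0K^{-1/4}$. Write
\[
\|w\|_{\mathbb X}=\|w\|_{L^2(0,T;H^{1+s}(\R))}+\|w_x\|_{L^{2+s}((0,T)\times\R)} .
\]
If $Z\in L^2(0,T;H^2)\cap L^\infty(0,T;H^1)$, then $Z_x\in L^2\cap L^6$, so $\|Z\|_{\mathbb X}$ is controlled by those two norms. For such $Z$ we also have
\begin{equation}\label{dirac}
(aZ_x)_x=aZ_{xx}+(a^+-a^-)Z_x(t,0)\,\delta_0,\qquad Z_x(\cdot,0)\in L^2(0,T).
\end{equation}

\begin{theorem}[Pathwise estimate]\label{thm:path}
Let $a$ be a two-phase coefficient, $\xi\in H^1(\R)$, $F\in L^2((0,T)\times\R)$ and $G\in L^2(0,T)$. The variational solution of
\begin{equation}\label{inh}
w_t=\tfrac12(aw_x)_x+F+G(t)\delta_0,\qquad w(0)=\xi,
\end{equation}
satisfies $\|w\|_{\mathbb X}\le C(K,T)\big(\|\xi\|_{H^1}+\|F\|_{L^2}+\|G\|_{L^2}\big)$. Moreover, $r^*(K)\ge2+c_0K^{-1/4}$.
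\end{theorem}

\begin{proof}
Subtracting the heat flow of $\xi$ and using \eqref{dirac}, we may assume $\xi=0$. Put $N=\|F\|_{L^2}+\|G\|_{L^2}$.

\textbf{Decomposition in each phase.}
Outside $(0,T)$, extend $a$ by $1$ and $G$ by $0$. Let $\tilde F=(F+\frac12aw)\mathbf 1_{(0,T)}$. The solution of
\begin{equation}\label{damped}
w_t-\tfrac12(aw_x)_x+\tfrac12aw=\tilde F+G\delta_0\quad\text{on }\R^2,\qquad w=0\text{ for }t\le0,
\end{equation}
extends the given function $w$. The energy estimate gives $\|w\|_{L^2(\R;H^1)}\le CN$. Let $h=w(\cdot,0)$.

The functions $U^\pm(\theta,x)=w(\tau_\pm^{-1}(\theta),\pm x)$ solve
\[
U^\pm_\theta-U^\pm_{xx}+U^\pm=f^\pm\quad\text{for }x>0,\qquad\|f^\pm\|_{L^2}\le CN .
\]
Let $Z^\pm$ solve this equation on $\R^2$ with the odd extension of $f^\pm$ as source. By the Fourier transform, $Z^\pm$ has norm at most $CN$ in $L^2(\R;H^2)\cap H^1(\R;L^2)$, and it vanishes at $x=0$. The remainder $V^\pm=U^\pm-Z^\pm$ is square integrable and solves the homogeneous equation. Therefore
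\[
\widehat{V^\pm}(\omega,x)=e^{-\zeta x}\,\widehat{h_\pm}(\omega),\qquad\zeta=\sqrt{1+i\omega},\qquad\re\zeta\ge\max(1,|\zeta|/\sqrt2).
\]
From $\|V_x^\pm\|_{L^2}\le CN$ we get $\|h_\pm\|_{H^{1/4}}\le CN$. By Lemma~\ref{lem:clock}, $\|h\|_{H^{1/4}}\le CN$.

\textbf{The interface equation.}
Test \eqref{damped} with $\bar\varphi(t)(1-|x|/\eps)_+$, where $\varphi\in C_c^\infty(\R)$. As $\eps\to0$, only the diffusion term and the Dirac term survive:
\begin{align*}
\int G\bar\varphi\,dt
&=-\lim_{\eps\to0}\sum_\pm\int\frac{U^\pm(\theta,\eps)-U^\pm(\theta,0)}\eps\,\overline{\varphi_\pm}\,d\theta\\
&=\sum_\pm\Big(\int\zeta\,\widehat{h_\pm}\,\overline{\widehat{\varphi_\pm}}\,d\omega-\int Z^\pm_x(\theta,0)\,\overline{\varphi_\pm}\,d\theta\Big).
\end{align*}
Dominated convergence applies because $\varphi_\pm\in H^1$. Since $|\zeta-\sqrt{i\omega}|\le1$, we obtain $|\mathcal E(h,\varphi)|\le CN\|\varphi\|_{L^2}$. By \eqref{Ebound}, this extends to $\varphi\in H^{1/4}$. Lemmas~\ref{lem:gain} and~\ref{lem:clock} now give $\|h_\pm\|_{H^{1/4+s/2}}\le CN$.

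\textbf{Return to the phases.}
We have $\|\zeta e^{-\zeta\,\cdot}\|_{H^s(0,\infty)}\le C|\zeta|^{1/2+s}$, so $V_x^\pm$ has norm at most $CN$ in $L^2(\R;H^s(0,\infty))$. Next put $r=2+s$ and $\nu=\frac32-\frac2r-s$, so that $0<\nu r<1$. The embedding $H^{1/2-1/r}(\R)\subset L^r(\R)$ in the time variable gives
\[
\|V^\pm_x(\cdot,x)\|_{L^r}\le CN\sup_\omega|\zeta|^\nu e^{-x\re\zeta}\le CNx^{-\nu}e^{-x/2}.
\]
Hence $\|V_x^\pm\|_{L^r}\le CN$. The functions $Z_x^\pm$ obey the same two bounds. Since $s<\frac12$, functions in $H^s$ of the two half-lines glue to a function in $H^s(\R)$. This proves the estimate.

\textbf{Local solutions.}
Off the interface, \eqref{hom} is the heat equation in the clock $\tau_\pm$, so $y_x$ is locally bounded there. Near the interface, take a cutoff $\eta(t,x)$ with $\eta_x=0$ near $x=0$. Then $\eta y$ solves \eqref{inh} with $G=0$ and $F=\eta_ty-a\eta_xy_x-\frac12a\eta_{xx}y\in L^2$. Hence $y_x\in L^{2+s}_{\rm loc}$.
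\end{proof}

\begin{corollary}[Regularity of the state]\label{cor:state}
Under Hypotheses~\ref{h1} and~\ref{h2}, $\E\|Y\|_{\mathbb X}^2$ is bounded uniformly over admissible controls.
\end{corollary}

\begin{proof}
The process $\sigma(t,\cdot,Y,u_1,u_2)$ is uniformly bounded in $L^2(\Omega\times(0,T);H^1)$. Let $dZ=\frac12Z_{xx}dt+\sigma\,dB$ with $Z(0)=\xi$. The energy estimates for $Z$ and $Z_x$ bound $\E\sup_t\|Z\|_{H^1}^2+\E\int_0^T\|Z\|_{H^2}^2dt$. By \eqref{dirac}, $Y-Z$ solves \eqref{inh} pathwise, with zero initial datum and
\[
F=bY_x+\kappa+\tfrac12(a-1)Z_{xx},\qquad G=\tfrac12(a^+-a^-)Z_x(t,0).
\]
Apply Theorem~\ref{thm:path} and take expectations.
\end{proof}

\paragraph{Small contrast case.}
Here a first-order corrector makes the loss of regularity quadratic in $K-1$. The proof is a Campanato iteration.

\begin{theorem}[Quadratic gain]\label{thm:small}
There are absolute constants $\eps_0,c_1>0$ such that $r^*(K)\ge c_1(K-1)^{-2}$ whenever $1<K\le1+\eps_0$.
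\end{theorem}

\begin{proof}
Put $\eps=K-1\le1$, and rescale time so that $y_t=(ay_x)_x$. Let $Q_\varrho=(t_0-\varrho^2,t_0)\times(-\varrho,\varrho)$, and let $\|\cdot\|_\varrho$ be the quadratic mean on $Q_\varrho$. By scaling, it suffices to prove for solutions near $\overline{Q_1}$ that
\begin{equation}\label{pointwise}
|y_x(t_0,x)|\le C|x|^{-C\eps^2}\|y_x\|_1,\qquad0<|x|<\tfrac12,
\end{equation}
with $C$ absolute.

Let $\Gamma$ be the heat kernel, and define
\[
\Pi(t,x)=\int_{t_0-1}^t\Gamma(t-t',x)\,(a^+-a^-)(t')\,dt' .
\]
Then $\Pi_t-\Pi_{xx}=a_x$. Also $|\Pi_x|\le\eps/2$, since $\int_0^\infty|\Gamma_x|\,dt=\frac12$ for $x\ne0$. For $d\in\R$, the function $w=y-d(x+\Pi)$ solves
\[
w_t-w_{xx}=f_x,\qquad f=(a-1)(w_x+d\,\Pi_x).
\]
Write $E=E(d,\varrho)=\|w_x\|_\varrho$, so that $\|f\|_\varrho\le\eps E+\eps^2|d|$.

On $Q_\varrho$, split $w=w^1+w^2$, where $w^1$ is caloric and $w^2$ vanishes on the parabolic boundary. The energy estimate gives $\|w^2_x\|_\varrho\le\|f\|_\varrho$, hence $\|w_x^1\|_\varrho\le2E+\eps^2|d|$. Set $d'=w_x^1(t_0,0)$. For $\vartheta\le\frac12$, interior estimates give
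\[
|d'|\le C\|w^1_x\|_\varrho,\qquad\|w_x^1-d'\|_{\vartheta\varrho}\le C\vartheta\|w_x^1\|_\varrho .
\]
Since $y_x-(d+d')(1+\Pi_x)=(w_x^1-d')+w^2_x-d'\Pi_x$, it follows that
\[
E(d+d',\vartheta\varrho)\le C(\vartheta+\eps)(2E+\eps^2|d|)+\vartheta^{-3/2}(\eps E+\eps^2|d|).
\]
Fix $\vartheta$ small, and then $\eps_0$ small. For an absolute constant $C_2$ we get
\[
E(d+d',\vartheta\varrho)\le\tfrac12E+C_2\eps^2|d|,\qquad|d'|\le C_2(E+\eps^2|d|).
\]
Thus each step multiplies $|d|+2C_2E$ by at most $1+(C_2+2C_2^2)\eps^2$. Iterating from $d=0$ and $\varrho=1$ yields $\|y_x\|_\varrho\le C\varrho^{-C\eps^2}\|y_x\|_1$. Finally, $y_x$ is caloric in the clock of each phase, so $|y_x(t_0,x)|\le C\|y_x\|_{2|x|}$. This proves \eqref{pointwise}.
\end{proof}

\section{The Game Problem}

\subsection{Objective Functions and Adjoint System}

In the game of \cite{AZ}, player $i$ minimizes
\[
J^i(u_1,u_2)=\E\Big[\int_0^T\!\!\int_\R L^i(t,x,Y,u_1,u_2)\,dx\,dt+\int_\R g^i(x,Y(T,x))\,dx\Big],
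\]
where the costs may be random. An admissible pair is a Nash equilibrium if neither player can lower their cost by changing their own control. With $f=L^i_y$ and $g=g^i_y$ evaluated along the state, the adjoint equation of player $i$ is
\begin{equation}\label{bspde}
-dp=\big[\tfrac12(ap_x)_x-(bp)_x+\kappa_yp+\sigma_yq+f\big]dt-q\,dB(t),\qquad p(T)=g .
\end{equation}
For square integrable data it has a unique adapted variational solution, with $p\in L^2(\Omega\times(0,T);H^1)$ and $q\in L^2(\Omega\times(0,T);L^2)$ \cite{OPZ,AZ}. The energy bounds are uniform in the controls.

\begin{theorem}[Regularity of the adjoint]\label{thm:adj}
Assume Hypotheses~\ref{h1} and~\ref{h2}. With $s=c_0K^{-1/4}$ and $C$ independent of the controls,
\[
\E\int_0^T\|p\|_{H^{1+s}}^2dt\le C\,\E\Big[\|g\|_{H^1}^2+\int_0^T\|f\|_{L^2}^2dt\Big].
\]
\end{theorem}

\begin{proof}
The drift in \eqref{bspde} equals $\frac12(ap_x)_x+F+G\delta_0$, where
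\[
F=-bp_x+\kappa_yp+\sigma_yq+f,\qquad G=-(b^+-b^-)p(t,0).
\]
The energy estimate controls $F$ and $G$ in $L^2$. For each sample point, let $\tilde p$ solve
\[
-\tilde p_t=\tfrac12(a\tilde p_x)_x+F+G\delta_0,\qquad\tilde p(T)=g .
\]
Reversing time in Theorem~\ref{thm:path} gives the desired bound for $\tilde p$.

Fix $t$, and let $y$ solve \eqref{hom} on $(t,T)$ from a bounded $\mathcal F_t$-measurable datum $y(t)$ with values in $L^2(\R)$. This solution is adapted. It\^o's formula for $\langle p,y\rangle$ and the ordinary product rule for $\langle\tilde p,y\rangle$ give
\[
\E\langle p(t),y(t)\rangle=\E\Big[\langle g,y(T)\rangle+\int_t^T\big(\langle F,y\rangle+G\,y(\cdot,0)\big)dt'\Big]=\E\langle\tilde p(t),y(t)\rangle .
\]
Hence $p(t)=\E[\tilde p(t)\mid\mathcal F_t]$, and Jensen's inequality finishes the proof.
\end{proof}

\subsection{The Checkerboard Operator}

For $(x,z)\in\R^2$, put
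\[
\fa(x,z)=K\quad\text{if }xz>0,\qquad\fa(x,z)=1\quad\text{otherwise}.
\]
Then $\fa(x,B(t))$ is a random two-phase coefficient. Its two diffusivities are exchanged whenever $B$ changes sign.

\begin{lemma}[The exponent]\label{lem:alpha}
Equation \eqref{alpha} has a unique root $\alpha_K$ in $(0,1)$. It is continuous in $K$, and
\[
\alpha_K\sim\frac4\pi K^{-1/4}\quad(K\to\infty),\qquad1-\alpha_K\sim\frac{(K-1)^2}{2\pi^2}\quad(K\to1).
\]
Moreover, $\alpha_K<\frac12$ for $K\ge70$.
\end{lemma}

\begin{proof}
The function $D(\alpha)=\cosh\ell\,\sin(\pi\alpha/2)-\cosh(\alpha\ell)$ is strictly concave on $[0,1]$. It satisfies $D(0)=-1$, $D(1)=0$ and $D'(1)=-\ell\sinh\ell<0$. So it has exactly one root in $(0,1)$, where it changes sign from negative to positive. This also gives continuity. For fixed $c>0$,
\[
D(c/\cosh\ell)\to\tfrac\pi2c-1\quad(\ell\to\infty),\qquad\ell^{-4}D(1-c\ell^2)\to c-\tfrac{\pi^2}8c^2\quad(\ell\to0),
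\]
which gives the asymptotics. Finally, $D(\frac12)>0$ if and only if $\cosh\ell>(1+\sqrt5)/2$, and this holds for $K\ge70$.
\end{proof}

We now write $\alpha=\alpha_K$. A pair $(m,n)\in(1,\infty)^2$ is called \emph{singular} if $\frac1m+\frac1n\le1-\alpha$. In particular, $(r_K,r_K)$ is singular.

\begin{lemma}[Homogeneous solutions]\label{lem:Phi}
For $\mu=1\pm\alpha$ there is a function $\Phi_\mu\in C^1(\R^2\setminus\{0\})$, homogeneous of degree $\mu$ and smooth on each closed quadrant minus the origin, such that
\[
\fa\,\partial_x^2\Phi_\mu+\partial_z^2\Phi_\mu=0\quad\text{in each open quadrant}.
\]
On the axes, $\Phi_\mu(0,z)=|z|^\mu$ and $\Phi_\mu(x,0)=A_\mu|x|^\mu$, with $A_\mu\ne0$.
\end{lemma}

\begin{proof}
Put $k=\sqrt K$ and $\phi=\pi\mu/2$. On a quadrant where $\fa=c^2$, with $c\in\{1,k\}$, write $(|x|/c,|z|)=\varrho(\cos\vartheta,\sin\vartheta)$ and set
\begin{equation}\label{Phi}
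\Phi_\mu=\varrho^\mu\,\frac{A_\mu c^\mu\sin(\phi-\mu\vartheta)+\sin(\mu\vartheta)}{\sin\phi},\qquad
A_\mu=\frac{(1+k^{-1})\cos\phi}{1+k^{\mu-1}}\ne0 .
\end{equation}
This function is harmonic in $(|x|/c,|z|)$ and has the stated values on the axes. Its inward normal derivatives at the unit points of the $x$-axis and of the $z$-axis are, respectively,
\[
\frac\mu{\sin\phi}\big(c^{1-\mu}-cA_\mu\cos\phi\big)\qquad\text{and}\qquad\frac\mu{\sin\phi}\big(A_\mu c^{\mu-1}-c^{-1}\cos\phi\big).
\]
Each half-axis separates a quadrant with $c=1$ from one with $c=k$. So $\Phi_\mu$ is $C^1$ exactly when both expressions sum to zero over $c\in\{1,k\}$. The second sum vanishes by the choice of $A_\mu$. The first vanishes if and only if
\[
\cos^2\phi=\frac{(1+k^{1-\mu})(1+k^{\mu-1})}{(1+k)(1+k^{-1})}=\frac{\cosh^2(\alpha\ell)}{\cosh^2\ell}.
\]
Since $\cos^2\phi=\sin^2(\pi\alpha/2)$, this is \eqref{alpha}.
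\end{proof}

\subsection{Closed form for a linear BSPDE}

Let $v=\partial_x\Phi_{1+\alpha}$. It is continuous, homogeneous of degree $\alpha$, and solves $\fa v_{xx}+v_{zz}=0$ in each quadrant. For $x\ne0$, the derivative $v_z$ is continuous across $z=0$, because it is the tangential derivative of the continuous function $\partial_z\Phi_{1+\alpha}$. On the other axis, the equation for $\Phi_{1+\alpha}$ gives
\begin{equation}\label{fluxv}
(\fa v_x)(0^\pm,z)=-\partial_z^2|z|^{1+\alpha}=-\alpha(1+\alpha)|z|^{\alpha-1},\qquad z\ne0 .
\end{equation}

\begin{Example}\label{ex}
Fix $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$. Let $P(x,z)=\chi(x)\chi(z)v(x,z)$, and let $S=\fa P_{xx}+P_{zz}$ in the open quadrants and $S=0$ on the axes. Since $S$ vanishes near the origin, the predictable field
\[
f(t,x)=P(x,B(t))-\tfrac12(T-t)\,S(x,B(t))
\]
is bounded. It is supported in $|x|\le2$. Consider the BSPDE
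\begin{equation}\label{exb}
-dp=\big[\tfrac12\big(\fa(x,B(t))p_x\big)_x+f\big]dt-q\,dB(t),\qquad p(T)=0 .
\end{equation}
\end{Example}

\begin{theorem}[Explicit solution and exact integrability]\label{thm:closed}
The solution of \eqref{exb} is
\[
p(t,x)=(T-t)P(x,B(t)),\qquad q(t,x)=(T-t)P_z(x,B(t)).
\]
It has the following properties.
\begin{enumerate}
\item[(i)] Whenever $0<|B(t)|\le1$, the transmission condition holds with flux
\[
(\fa p_x)(t,0^-)=(\fa p_x)(t,0^+)=-\alpha(1+\alpha)(T-t)|B(t)|^{\alpha-1}.
\]
Almost surely, the flux is not in $L^{1/(1-\alpha)}(0,T)$.
\item[(ii)] If $(m,n)$ is singular, then $\int_0^T\|p_x\|_{L^n}^m\,dt=\infty$ almost surely. For every other pair in $(1,\infty)^2$, this integral has finite expectation.
\end{enumerate}
\end{theorem}

\begin{proof}
By homogeneity, the first derivatives of $P$ are in $L^2(\R^2)$, and its second derivatives within the quadrants are in $L^1(\R^2)$. The expected occupation density of $B$ on $[0,T]$ is bounded. Hence $(p,q)$ lies in the energy class, and the stochastic Fubini theorem applies below.

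For $x\ne0$, the map $z\mapsto P(x,z)$ is $C^1$ and piecewise $C^2$ with bounded second derivative. It\^o's formula gives
\[
-dp=\big[P-\tfrac12(T-t)P_{zz}\big]dt-q\,dB=\big[\tfrac12\fa p_{xx}+f\big]dt-q\,dB .
\]
Integrate against $\varphi\in C_c^\infty(\R)$. By \eqref{fluxv}, $\fa P_x(\cdot,z)$ is Lipschitz on $\R$ for $z\ne0$. Thus $\int\fa p_{xx}\varphi=-\int\fa p_x\varphi'$ whenever $B(t)\ne0$, which proves \eqref{exb}.

The formula in (i) follows from \eqref{fluxv}. Brownian local time is continuous in the level and positive at $0$, so the occupation formula gives
\begin{equation}\label{div}
\int_0^{T/2}|B(t)|^{-1}\mathbf 1_{\{|B(t)|\le1\}}\,dt=\infty\quad\text{a.s.}
\end{equation}
This proves (i).

By \eqref{fluxv} and homogeneity, there is $c\in(0,1)$ with $|v_x|\ge c|z|^{\alpha-1}$ for $0<|x|\le c|z|$. Hence
\[
\|p_x(t)\|_{L^n}\ge c'(T-t)|B(t)|^{\alpha-1+1/n}\qquad\text{when }0<|B(t)|\le1 .
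\]
For a singular pair, $m(\alpha-1+1/n)\le-1$, and \eqref{div} applies. For any other pair, write $1-\alpha=e_1+e_2$ with $0\le e_1<1/m$ and $0\le e_2<1/n$. Then $|P_x|\le C|z|^{-e_1}|x|^{-e_2}$ on a bounded support, and the expectation is finite.
\end{proof}

\subsection{Singularity of the Forward Solution}

The same threshold appears for smooth deterministic data, on every time interval. Define
\[
I(\xi)=\int_\R\xi(x)\sgn(x)|x|^{-\alpha}dx .
\]

\begin{theorem}[Smooth initial data]\label{thm:forward}
Let $\xi\in C_c^\infty(\R)$ satisfy $I(\xi)\ne0$. Let $y$ solve \eqref{hom} with $a=\fa(x,B(t))$ and $y(0)=\xi$. Then, for every singular pair $(m,n)$, all $0\le t_0<t_1$ and all $\delta>0$,
\[
\E\int_{t_0}^{t_1}\|y_x(t)\|_{L^n(-\delta,\delta)}^m\,dt=\infty .
\]
\end{theorem}

\begin{proof}
The solution is adapted and defined for all $t\ge0$. Its $L^1$, $L^2$ and $L^\infty$ norms do not increase, and $\int_0^\infty\|y_x\|_{L^2}^2dt\le\|\xi\|_{L^2}^2$. Put $\Phi=\Phi_{1-\alpha}$, so that $|\Phi_x|\le C|(x,z)|^{-\alpha}$, and let
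\[
\Theta(t)=\E\big\langle y(t),\Phi_x(\cdot,B(t))\big\rangle .
\]
We show that $\Theta$ is analytic and not constant, whereas a finite integral would make it constant on an interval.

\textbf{Limits of $\Theta$.}
We have $|\Theta(t)|\le C\|\xi\|_{L^1}\E|B(t)|^{-\alpha}\to0$ as $t\to\infty$. For the limit at $0$, note that the regions $|x|<\eps$ and $|x|>1/\eps$ contribute at most $C\eps^{1-\alpha}\|\xi\|_{L^\infty}+C\eps^\alpha\|\xi\|_{L^1}$, uniformly in $t$. On the remaining region $\Phi_x$ is bounded and continuous, and $y(t)\to\xi$ in $L^2$. Therefore
\[
\Theta(0^+)=\langle\xi,\Phi_x(\cdot,0)\rangle=(1-\alpha)A_{1-\alpha}I(\xi)\ne0 .
\]

\textbf{Analyticity.}
Let $\gamma_t$ be the density of $B(t)$, and set $M(t,x,z)=\gamma_t(z)\,\E[y(t,x)\mid B(t)=z]$. Jensen's inequality shows that $M(t)\in L^1\cap L^2(\R^2)$ and that $M,M_x\in L^2_{\rm loc}((0,\infty);L^2(\R^2))$. For test functions $\varphi,\psi$, apply It\^o's formula to $\langle y(t),\varphi\rangle\psi(B(t))$ and take expectations. This shows that $M$ is weakly continuous and solves
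\begin{equation}\label{Meq}
M_t=\mathcal LM:=\tfrac12(\fa M_x)_x+\tfrac12M_{zz}
\end{equation}
in distributions. Write this as $M_t-\frac12\Delta M=\frac12((\fa-1)M_x)_x$. The $L^2$ estimate for the heat equation then gives $M\in L^2_{\rm loc}((0,\infty);H^1(\R^2))$. By uniqueness of energy solutions, $M(t)=e^{(t-t')\mathcal L}M(t')$ for $0<t'<t$.

A symmetric Markov semigroup is analytic on $L^r$ for every $1<r<\infty$ \cite[Ch.~III]{St}, and $e^{t\mathcal L}$ is such a semigroup. Also $\Phi_x\in L^2(\R^2)+L^{4/\alpha}(\R^2)$. Hence $\Theta(t)=\iint M(t)\Phi_x$ is real analytic on $(0,\infty)$.

\textbf{Removal of the corner.}
Suppose that the integral in the statement is finite, and let $t_0<t'<t''<t_1$. Take $\eta\in C_c^\infty(\R^2)$, equal to $1$ on the unit disc and supported in the disc of radius $2$. For small $\eps$ and large $R$, the function
\[
\Psi=\big(\eta(\cdot/R)-\eta(\cdot/\eps)\big)\Phi
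\]
is in $W^{2,\infty}$ and has compact support. Test \eqref{Meq} with $\Psi_x$. Since $M(t)$ and $\Psi_z$ are in $H^1$ for almost every $t$, we have $\iint M_z\Psi_{xz}=\iint M_x\Psi_{zz}$. Thus
\begin{equation}\label{corner}
\Big[\iint M\Psi_x\Big]_{t'}^{t''}=-\frac12\,\E\int_{t'}^{t''}\big\langle y_x,(\fa\Psi_{xx}+\Psi_{zz})(\cdot,B(t))\big\rangle\,dt .
\end{equation}
We have $|\Psi_x|\le C|(x,z)|^{-\alpha}$ uniformly in $\eps$ and $R$. So the left side tends to $\Theta(t'')-\Theta(t')$ as $\eps\to0$ and $R\to\infty$.

By Lemma~\ref{lem:Phi}, only terms containing a derivative of a cutoff remain on the right side of \eqref{corner}. Its modulus is therefore at most $C(H(\eps)+H(R))$, where
\[
H(\varrho)=\varrho^{-1-\alpha}\,\E\int_{t'}^{t''}\mathbf 1_{\{|B(t)|\le2\varrho\}}\int_{|x|\le2\varrho}|y_x|\,dx\,dt .
\]
The energy bound gives $H(R)\le CR^{-1/2-\alpha}\to0$. Next, $\E\int_{t'}^{t''}\mathbf 1_{\{|B(t)|\le2\eps\}}dt\le C\eps$. Two applications of H\"older's inequality give
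\[
H(\eps)\le C\eps^{1-\alpha-\frac1m-\frac1n}\Big(\E\int_{t'}^{t''}\mathbf 1_{\{|B(t)|\le2\eps\}}\|y_x\|^m_{L^n(-\delta,\delta)}dt\Big)^{1/m}.
\]
The power of $\eps$ is nonnegative, and the last factor tends to $0$ by dominated convergence. Hence $\Theta$ is constant on $(t_0,t_1)$, and by analyticity on $(0,\infty)$. This contradicts its two limits.
\end{proof}

\section{Example of Application: Heat Regulation}

\subsection{A Nonzero-Sum Game with a Singular Equilibrium}

Let $U_1=U_2=[-1,1]$. Player 1 divides a fixed total diffusivity between the two phases, and player 2 operates a heater. For $\beta,\sigma_0,\xi\in C_c^\infty(\R)$, the temperature solves
\begin{equation}\label{game}
dY=\big[\tfrac12(a(x,u_1)Y_x)_x+\beta(x)u_2\big]dt+\sigma_0(x)\,dB(t),\qquad Y(0)=\xi,
\end{equation}
where
\[
a(x,u_1)=\frac{K+1}2+\frac{K-1}2\,u_1\sgn x .
\]
Hypotheses~\ref{h1} and~\ref{h2} hold. With the bounded field $f$ of Example~\ref{ex}, the costs are
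\[
J^1=-\E\int_0^Tu_1(t)\tanh B(t)\,dt,\qquad J^2=\E\int_0^T\Big[\tfrac12u_2(t)^2+\langle f(t),Y(t)\rangle\Big]dt .
\]
To put them in the form of Section~3.1, multiply the terms that do not depend on $x$ by a smooth compactly supported probability density.

\begin{theorem}[Singular Nash equilibrium]\label{thm:nash}
For every $K>1$, this game has a unique Nash equilibrium up to null sets, namely
\[
\hat u_1(t)=\sgn B(t),\qquad\hat u_2(t)=\max\big(-1,\min(1,-\langle p(t),\beta\rangle)\big),
\]
where $p$ is given by Theorem~\ref{thm:closed}. Let $\widehat Y$ be the equilibrium state.
\begin{enumerate}
\item[(i)] The adjoint of player 2 is $p$. Almost surely, $p_x\notin L^{r_K}((0,T)\times\R)$ and the interface flux of $p$ is not in $L^{r_K/2}(0,T)$.
\item[(ii)] For each singular pair $(m,n)$, we have $\E\int_0^T\|\widehat Y_x\|_{L^n}^mdt=\infty$ for all $\xi$ outside an affine hyperplane of $C_c^\infty(\R)$.
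\item[(iii)] If $K\ge70$, then $p\notin L^2(0,T;H^{1+\alpha_K})$ almost surely. Also $\widehat Y\notin L^2(\Omega\times(0,T);H^{1+\alpha_K})$ for all $\xi$ outside an affine hyperplane.
\end{enumerate}
In particular, the order $K^{-1/4}$ in Corollary~\ref{cor:state} and Theorem~\ref{thm:adj} is optimal as $K\to\infty$.
\end{theorem}

\begin{proof}
The zero set of $B$ has Lebesgue measure zero. So $\hat u_1$ is the unique minimizer of $J^1$, whatever player 2 does. For this control, $a(x,\hat u_1(t))=\fa(x,B(t))$ almost everywhere, and the adjoint equation of player 2 is \eqref{exb}. It\^o's formula for $\langle p,Y\rangle$ gives
\[
J^2(\hat u_1,u_2)=\langle p(0),\xi\rangle+\E\int_0^T\Big[\tfrac12u_2^2+u_2\langle p,\beta\rangle+\langle q,\sigma_0\rangle\Big]dt .
\]
The unique minimizer is $\hat u_2$. Assertion (i) now follows from Theorem~\ref{thm:closed}.

The equilibrium controls do not depend on $\xi$. Hence the difference of the equilibrium states with data $\xi_1$ and $\xi_2$ solves the equation of Theorem~\ref{thm:forward} with datum $\xi_1-\xi_2$. If both expectations in (ii) are finite, that theorem forces $I(\xi_1)=I(\xi_2)$. This proves (ii).

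If $K\ge70$, then $\alpha<\frac12$. The pair with $m=2$ and $\frac1n=\frac12-\alpha$ is singular, and $H^\alpha(\R)\subset L^n(\R)$. This proves (iii). The last assertion follows from Lemma~\ref{lem:alpha}.
\end{proof}

\begin{remark}
Suppose that $\int\xi=\int\beta=0$ and $\int\sigma_0=1$. Integrating \eqref{game} in $x$ shows that the total heat equals $B(t)$. The control $\hat u_1$ is then a thermostat, which switches according to the sign of the total heat.
\end{remark}

\subsection{Deterministic Controls and the Optimal Order}

\begin{theorem}[Optimal order at every contrast]\label{thm:main}
There is an absolute constant $c>0$ such that, for every $K>1$,
\[
c\,\frac{\alpha_K}{1-\alpha_K}\;\le\;r^*(K)-2\;\le\;\frac{2\alpha_K}{1-\alpha_K}.
\]
Moreover, there are a deterministic two-phase coefficient with values in $\{1,K\}$ and a bounded weak solution of \eqref{hom} with $y_x\notin L^{r_K}_{\rm loc}$.
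\end{theorem}

\begin{proof}
\textbf{Lower bound.}
For $K$ close to $1$, combine Theorem~\ref{thm:small} with the second asymptotic formula in Lemma~\ref{lem:alpha}. For the remaining $K$, that lemma gives $\alpha_K/(1-\alpha_K)\le CK^{-1/4}$, and Theorem~\ref{thm:path} applies.

\textbf{Upper bound.}
Fix a nonzero $\xi\ge0$ in $C_c^\infty(1,2)$, so that $I(\xi)>0$. Let $\mathcal Z$ be the set of measurable maps $u:(0,T)\to\{-1,1\}$. It is complete in the $L^1$ metric. For $u\in\mathcal Z$, let $y^u$ solve \eqref{hom} with datum $\xi$ and with the coefficient $a^u=a(x,u(t))$ of \eqref{game}. For $0<\delta<T$, put
\[
N_\delta(u)=\int_0^\delta\!\!\int_{-\delta}^\delta|y^u_x|^{r_K}\,dx\,dt .
\]
The energy estimate gives $\|y_x^{u'}-y_x^u\|_{L^2}\le\|(a^{u'}-a^u)y_x^u\|_{L^2}$, which tends to $0$ as $u'\to u$. By Fatou's lemma, each set $\{N_\delta\le j\}$ is closed.

Suppose that one of these sets contains a ball. For small $\delta'\in(0,\delta)$, that ball contains controls with any prescribed restriction to $(0,\delta')$. Since $N_{\delta'}$ depends only on this restriction, $N_{\delta'}\le j$ on all of $\mathcal Z$. In particular, $\E N_{\delta'}(\sgn B)\le j$, which contradicts Theorem~\ref{thm:forward}.

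By Baire's theorem, a residual set of controls $u$ satisfies $N_\delta(u)=\infty$ for all $\delta$. Take one of them. Since $\xi=0$ on $(-1,1)$, extending $y^u$ by zero to $t<0$ gives a bounded weak solution in $(-T,T)\times(-1,1)$. Its gradient is not in $L^{r_K}$ on any neighborhood of the origin. Hence $r^*(K)\le r_K$, which is the upper bound.
\end{proof}

\end{document}
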